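\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{{\mathcal C}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\bbF}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\vu}{{\sf u}}
\newcommand{\vv}{{\sf v}}
\newcommand{\vx}{{\sf x}}
\newcommand{\vy}{{\sf y}}
\newcommand{\vz}{{\sf z}}
\newcommand{\wt}{{\rm wt}}

\begin{document}

\title{List Decodability at Radii Below a Quarter of the Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case list size $A'(n,d,e)$ of binary codes of length $n$ and minimum distance $d$ at radius $e$ is compared with $A(n,d,e)$, the largest size of a constant-weight code of weight $e$. For all $e<n/4$, their ratio is shown to be at most $1+11e^2/(n-4e)^2$ for every even $d$, and at most $(n+1)/(n+1-e)$ times this for every odd $d$. As a result, for fixed $\varepsilon>0$ and $2\leq e\leq(1/4-\varepsilon)n$, the largest ratio is $1+\Theta(e^2/n^2)$ over even $d$ and $1+e/n+O(e^2/n^2)$ over odd $d$. The proof uses random partial maps from a Hamming ball to its boundary that decrease no distance. Such maps cannot retain every word with probability bounded away from zero when $e=\lfloor\rho n\rfloor$ and $1/3<\rho<1/2$ is fixed.
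\end{abstract}

\section{Introduction}

A binary code of minimum distance $d$ identifies the transmitted codeword as long as fewer than $d/2$ errors occur. Past this point several codewords may be close to the received word, and {\em list decoding}, which goes back to Elias \cite{Elias57} and Wozencraft \cite{Wozencraft}, asks for all those within a given radius $e$. The longest list that a code of length $n$ can produce has size $A'(n,d,e)$, the largest size of a code of minimum distance $d$ inside a Hamming ball of radius $e$. Its better known relative $A(n,d,e)$ is the largest size of such a code on the boundary of the ball.

Earlier work on $A'(n,d,e)$ includes
\begin{enumerate}[(i)]
\item upper bounds by Elias \cite{Elias91} and by Guruswami and Sudan \cite{GS},
\item computer searches by Bent et al.\ \cite{Bent}, who found that at small lengths the ball offers little more than its boundary when $e\leq n/2$,
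\item exact values for $e\leq4$ by Chee, Ge, Ji, Ling and Yin \cite{CGJLY}, who showed that $A'(n,4,3)=A(n,4,3)$, $A'(n,6,4)=A(n,6,4)$ and $A'(n,4,4)=A(n,4,4)+1$ for all large $n$, and
\item the theorem of Bachoc et al.\ \cite{Bachoc} that the two functions have the same exponential growth rate when $e\leq n/2$.
\end{enumerate}

In this paper, we ask whether the close agreement in (iii) is special to bounded radii. How large can the ratio
\[
R(n,d,e)=\frac{A'(n,d,e)}{A(n,d,e)}
\]
be when $e$ grows with $n$ and $d$ is arbitrary? The two functions cannot be compared by estimating each of them, since in general they are known only up to exponential factors. The proof of (iv), which averages over translates of a code, bounds $R(n,d,e)$ by a polynomial in $n$. Knuth's balancing argument \cite{Knuth} lowers this bound to $n+1$ (Proposition \ref{knuth} below).

We show that $R(n,d,e)$ is bounded by a constant for $e\leq(1/4-\varepsilon)n$, and we find the order of its largest excess over one in that range. For example, $R(n,d,e)<1.7$ for every even $d$ when $e\leq n/8$, and $R(n,d,e)\to1$ uniformly in $d$ when $e=o(n)$. Table \ref{summary} collects the bounds, in terms of
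\[
K(n,e)=1+\frac{11e^2}{(n-4e)^2}.
\]

\begin{table}[ht]
\renewcommand{\arraystretch}{1.5}
\centering
\caption{$R(n,d,e)$, for $1\leq e<n/4$}
\label{summary}
\begin{tabular}{l|l|l}
\hline
Parameters & Upper bound & Lower bound\\
\hline\hline
$d$ even & $K(n,e)$ & $1+\frac{e^2}{2n^2}$, if $d=2$ and $e\geq2$\\
\hline
$d$ odd & $\frac{n+1}{n+1-e}K(n,e)$ & $\frac{n+1}{n+1-e}$, if an $S(e-\frac{d-1}{2},e,n+1)$ exists\\
\hline
$d\geq2e-\frac{e^2}{n}$ even, $n\geq30e$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

Our starting point is Knuth's method, which brings a word to a prescribed weight by complementing a prefix. Different words need different prefixes, so the method can destroy the minimum distance. Existing remedies append a protected copy of the prefix length \cite{WIF}, or start from a cyclic code and lose a factor of $n$ in size \cite{CKW}. The new observation is that two words cannot move closer if each is sparse on both sides of its own stopping point. By the ballot theorem, this sparseness has probability bounded away from zero for $e\leq(1/4-\varepsilon)n$, however long the prefix is. Lattice paths have been used before to analyze the redundancy of Knuth's method \cite{DKN}.

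Section \ref{larger} extends the constant bound to every alphabet size $q$, for $e\leq(1/2-\varepsilon)(1-1/q)n$. Section \ref{barrier} shows that maps which decrease no distance cannot give the same conclusion for binary codes when $e/n$ is a constant between $1/3$ and $1/2$.

\subsection{Preliminaries}

We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. For words $\vu,\vv\in\bbF_2^n$, the Hamming distance is $\Delta(\vu,\vv)$, the weight is $\wt(\vu)$, and the $i$th symbol is $\vu_i$. An {\em $(n,d)$ code} is a subset of $\bbF_2^n$ whose distinct elements are at distance at least $d$. Thus $A'(n,d,e)$ and $A(n,d,e)$ are the largest sizes of $(n,d)$ codes with all weights at most $e$ and exactly $e$, respectively. Throughout, $d\geq1$ and $1\leq e\leq n$.

A {\em Steiner system} $S(t,e,n)$ is a family of $e$-subsets of $[n]$, called {\em blocks}, such that every $t$-subset lies in exactly one block. We identify sets with their characteristic vectors.

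Words of equal weight are at even distance, so $A(n,d,w)=A(n,d+1,w)$ for odd $d$. We use two bounds of Johnson \cite{Johnson} (see also \cite[Chapter 17]{MS}):
\begin{align}
A(n+1,d,e)&\leq\frac{n+1}{n+1-e}\,A(n,d,e),\label{J1}\\
A(n,2\delta,e)&\leq\frac{\delta n}{e^2-en+\delta n},\quad\text{if the denominator is positive.}\label{J2}
\end{align}
We also use the ballot theorem in the following form.

\begin{theorem}[Tak\'acs \cite{Takacs}]
\label{ballot}
Let $X_1,\ldots,X_l$ be exchangeable random variables with nonnegative integer values. Given that $X_1+\cdots+X_l=k$, the probability that $X_1+\cdots+X_L<L$ for all $L\in[l]$ is $(1-k/l)_+$.
\end{theorem}

\section{The Ratio $R(n,d,e)$}

Clearly $R(n,d,e)\geq1$. Knuth's argument gives a first upper bound.

\begin{proposition}
\label{knuth}
If $e\leq n/2$, then $R(n,d,e)\leq n+1$.
\end{proposition}

\begin{proof}
Complementing the symbols of a word of weight $w\leq e$ from left to right takes its weight to $n-w\geq e$ in unit steps. So one of $n+1$ fixed translations brings the word to weight $e$. Each translation does this for at most $A(n,d,e)$ words of an $(n,d)$ code.
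\end{proof}

To do better, we let different codewords move in different ways. Put
\[
\calE(n,e)=\{\vu\in\bbF_2^n:\wt(\vu)\leq e\text{ and }\wt(\vu)\equiv e\bmod2\}.
\]
A {\em flattening} is a map $\varphi$ from a subset $D\subseteq\calE(n,e)$ to the words of length $n$ and weight $e$ such that
\[
\Delta(\varphi(\vu),\varphi(\vv))\geq\Delta(\vu,\vv)\quad\text{for all $\vu,\vv\in D$.}
\]
The words of $D$ are said to be {\em retained}. Let $P(n,e)$ be the largest $p$ for which some random flattening retains each word of $\calE(n,e)$ with probability at least $p$. This quantity does not involve $d$.

\begin{proposition}
\label{reduction}
\hfill
\begin{enumerate}[(i)]
\item If $d$ is even, then $P(n,e)\,R(n,d,e)\leq1$.
\item If $d$ is odd, then $R(n,d,e)\leq\frac{n+1}{n+1-e}\,R(n+1,d+1,e)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take an $(n,d)$ code of size $A'(n,d,e)$ with weights at most $e$. Complement the last symbol of each codeword whose weight is not congruent to $e$ modulo two. The weights remain at most $e$. Only odd distances change, each by one, and these were at least $d+1$. We obtain an $(n,d)$ code $\C\subseteq\calE(n,e)$ of the same size. By averaging, some flattening retains at least $P(n,e)|\C|$ codewords, and their images form an $(n,d)$ code of constant weight $e$.

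(ii) Appending a symbol that makes every weight congruent to $e$ modulo two shows that $A'(n,d,e)\leq A'(n+1,d+1,e)$, as observed by Elias \cite{Elias91}. Now apply (\ref{J1}) with distance $d+1$, and use $A(n,d+1,e)=A(n,d,e)$.
\end{proof}

The following examples limit what any upper bound can achieve.

\begin{proposition}
\label{lower}
\hfill
\begin{enumerate}[(i)]
\item If $e\geq2$, then $R(n,2,e)\geq1+e^2/(2n^2)$.
\item If $d<2e$ is odd and an $S(e-\frac{d-1}{2},e,n+1)$ exists, then $R(n,d,e)\geq\frac{n+1}{n+1-e}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $A(n,2,e)=\binom ne$, and the words of weights $e$ and $e-2$ form an $(n,2)$ code. Hence
\[
R(n,2,e)\geq1+\frac{e(e-1)}{(n-e+1)(n-e+2)}\geq1+\frac{e^2}{2n^2}.
\]

(ii) Put $\delta=(d+1)/2$ and $t=e-\delta+1$. The blocks form an $(n+1,d+1)$ code, and deleting one coordinate gives
\[
A'(n,d,e)\geq\frac{\binom{n+1}{t}}{\binom et}=\frac{n+1}{\delta}\cdot\frac{\binom{n}{t-1}}{\binom{e}{t-1}}.
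\]
The blocks through a $(t-1)$-set partition the remaining points, so $\delta$ divides $n-t+2$. In an $(n,d)$ code of constant weight $e$, the codewords through a $(t-1)$-set are disjoint outside it. Their number is therefore at most $\lfloor(n-t+1)/\delta\rfloor=(n+1-e)/\delta$. Counting over all $(t-1)$-sets gives
\[
A(n,d,e)\leq\frac{n+1-e}{\delta}\cdot\frac{\binom{n}{t-1}}{\binom{e}{t-1}}.\qedhere
\]
\end{proof}

For $d=1$, the Steiner system in (ii) is trivial and always exists. For any fixed $e$ and odd $d<2e$, it exists for infinitely many $n$, by Keevash's theorem \cite{Keevash}.

\section{Bounding $R(n,d,e)$ for $e<n/4$}

Throughout this section, $\rho=e/n<1/4$. The main result is that $P(n,e)\geq1/K(n,e)$. We construct one flattening, count the words that it retains, and then permute the coordinates at random.

\subsection{Pivots}

Group the coordinates into the pairs $\{2i-1,2i\}$, for $1\leq i\leq\lfloor n/2\rfloor$. If $n$ is odd, the last coordinate is left unpaired. Let $c_i(\vu)\in\{0,1,2\}$ be the number of ones of $\vu$ in the $i$th pair.

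To {\em switch} a pair is to replace its symbols $(a,b)$ by $(1-b,1-a)$. This is an isometry that exchanges $00$ with $11$ and fixes $01$ and $10$. Let $\vu^{(s)}$ be obtained from $\vu$ by switching the first $s$ pairs. Then
\begin{equation}
\label{weight}
\wt(\vu^{(s)})=\wt(\vu)+2\sum_{i=1}^s(1-c_i(\vu)).
\end{equation}
Call $s\in\{0,\ldots,\lfloor n/2\rfloor\}$ a {\em pivot} of $\vu\in\calE(n,e)$ if
\begin{enumerate}[(P1)]
\item $\wt(\vu^{(s)})=e$,
\item $c_{s-L+1}(\vu)+\cdots+c_s(\vu)\leq\lfloor L/2\rfloor$ for $1\leq L\leq s$, and
\item $c_{s+1}(\vu)+\cdots+c_{s+L}(\vu)\leq\lceil L/2\rceil$ for $1\leq L\leq\lfloor n/2\rfloor-s$.
\end{enumerate}
By (\ref{weight}) and (P2), a pivot is the least index satisfying (P1). Hence a word has at most one pivot.

\begin{lemma}
\label{pivot}
The map that sends each word $\vu$ with a pivot $s$ to $\vu^{(s)}$ is a flattening.
\end{lemma}

\begin{proof}
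Let $\vu$ and $\vv$ have pivots $s$ and $r$, where $s\geq r$, and put $L=s-r$. Only the pairs $r+1,\ldots,s$ are switched in one word and not in the other, so only these affect the distance.

Consider such a pair. If either word has $01$ or $10$ there, its contribution to the distance is unchanged. Otherwise the contribution rises by two if the words agree on the pair, and falls by two if they do not. In every case the change is
\[
2(1-c_i(\vu))(1-c_i(\vv))\geq2(1-c_i(\vu)-c_i(\vv)).
\]
Applying (P2) to $\vu$ and (P3) to $\vv$, we get
\[
\Delta(\vu^{(s)},\vv^{(r)})-\Delta(\vu,\vv)\geq2\left(L-\lfloor L/2\rfloor-\lceil L/2\rceil\right)=0.\qedhere
\]
\end{proof}

\subsection{Counting Words with a Pivot}

We first estimate a convolution.

\begin{lemma}
\label{convolution}
Let $M\geq1$, $w\geq0$ and $N>M+2w$ be integers. Then
\[
\sum_{j=0}^w\left(1-\frac{4j}{M+2j}\right)\binom{M+2j}{j}\binom{N-M-2j}{w-j}\geq\frac{N-4w}{N-2w}\binom Nw.
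\]
\end{lemma}

\begin{proof}
Let $\vz$ be a uniformly random word of length $N$ and weight $w$. Since $N-2w>M$, it has a shortest prefix with $M$ more zeros than ones. Let $J$ be the number of ones in this prefix, whose length is then $M+2J<N$.

We have $J=j$ precisely when the prefix of length $M+2j$ has $j$ ones and each of its nonempty terminal segments has more zeros than ones. Theorem \ref{ballot}, applied to the variables $2\vz_i$ read backwards, gives
\[
\Pr[J=j]=\frac{M}{M+2j}\binom{M+2j}{j}\binom{N-M-2j}{w-j}\bigg/\binom Nw.
\]
The sum in the lemma therefore equals $(1-2\E J/M)\binom Nw$.

Given the prefix, the remaining ones are placed uniformly at random. Hence $w/N=\Pr[\vz_N=1]=\E h(J)$, where
\[
h(x)=\frac{w-x}{N-M-2x}=\frac12-\frac{N-M-2w}{2(N-M-2x)}.
\]
The function $h$ is concave on $[0,w]$, so $h(\E J)\geq w/N$ by Jensen's inequality. This rearranges to $\E J\leq Mw/(N-2w)$, and the lemma follows.
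\end{proof}

Call a binary string {\em thin} if, for every $i$, its $i$th one lies in position $4i+1$ or later. Equivalently, fewer than a quarter of the symbols of each nonempty prefix are ones. By Theorem \ref{ballot}, applied to four times the symbols, the number of thin strings of length $l\geq1$ and weight $k$ is
\begin{equation}
\label{thin}
T(l,k)=\left(1-\frac{4k}{l}\right)_+\binom lk.
\end{equation}
A thin string has no ones in its first four positions.

\begin{lemma}
\label{count}
Let $0\leq w\leq e$ and $w\equiv e\bmod2$. The fraction of the words of weight $w$ that have a pivot is at least
\[
\frac{(1-4\rho)^2}{(1-2\rho)(1-\rho)^6}.
\]
\end{lemma}

\begin{proof}
Put $m=e-w$. For $0\leq j\leq w$, let $l_j=m+2j$, which is even and at most $2e<n$. Consider a word $\vu$ of weight $w$ with $j$ ones among its first $l_j$ symbols. By (\ref{weight}), the index $s=l_j/2$ satisfies (P1). Let $\vx$ consist of the first $l_j$ symbols of $\vu$ in reverse order, and let $\vy$ consist of the remaining symbols in their original order.
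\begin{enumerate}[(i)]
\item If $00\vx$ is thin, then the $i$th one of $\vx$ lies in position $4i-1$ or later. The first $2L$ symbols of $\vx$ then include at most $\lfloor(2L+1)/4\rfloor=\lfloor L/2\rfloor$ ones, so (P2) holds.
\item If $0000\vy$ is thin, then the $i$th one of $\vy$ lies in position $4i-3$ or later. The first $2L$ symbols of $\vy$ then include at most $\lfloor(2L+3)/4\rfloor=\lceil L/2\rceil$ ones, so (P3) holds.
\end{enumerate}
Since pivots are unique, different values of $j$ give different words. The number of words of weight $w$ with a pivot is therefore at least
\begin{equation}
\label{sum}
\sum_{j=0}^wT(l_j+2,j)\,T(n-l_j+4,w-j).
\end{equation}

We bound the second factor first. Put $l=n-l_j$ and $k=w-j$. Then $el-nk=m(n-e)+j(n-2e)\geq0$, so
\begin{equation}
\label{density}
\frac{w-j}{n-m-2j}\leq\frac en.
\end{equation}
In particular, $\xi=k/(l+4)$ is at most $\rho$. By (\ref{thin}),
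\[
T(l+4,k)=(1-4\xi)\binom lk\prod_{i=1}^4\frac{l+i}{l+i-k}\geq\frac{1-4\xi}{(1-\xi)^4}\binom lk\geq\frac{1-4\rho}{(1-\rho)^4}\binom lk.
\]
The last step holds because $(1-4x)/(1-x)^4$ has derivative $-12x/(1-x)^5$.

Next, apply Lemma \ref{convolution} with $N=n+2$ and $M=m+2$, which is allowed since $n>e+w$. Writing $\eta=w/(n+2)\leq\rho$, we obtain
\begin{align*}
\sum_{j=0}^wT(l_j+2,j)\binom{n-l_j}{w-j}&\geq\frac{1-4\eta}{1-2\eta}\binom{n+2}{w}\\
&\geq\frac{1-4\eta}{(1-2\eta)(1-\eta)^2}\binom nw\geq\frac{1-4\rho}{(1-2\rho)(1-\rho)^2}\binom nw.
\end{align*}
Here the last step holds because the function concerned has logarithmic derivative
\[
-\frac{4}{1-4x}+\frac{2}{1-2x}+\frac{2}{1-x}\leq0\quad\text{on $[0,1/4)$.}
\]
Using both estimates in (\ref{sum}) completes the proof.
\end{proof}

\subsection{Combining the Estimates}

\begin{proposition}
\label{P}
If $e<n/4$, then $P(n,e)\geq1/K(n,e)$.
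\end{proposition}

\begin{proof}
Permute the coordinates uniformly at random, and then apply the flattening of Lemma \ref{pivot}. The permutation sends a given word of weight $w$ to a uniformly random word of weight $w$. So each word of $\calE(n,e)$ is retained with at least the probability in Lemma \ref{count}. Finally,
\[
(1-2\rho)(1-\rho)^6-(1-4\rho)^2=11\rho^2-\rho^3(50-55\rho)-\rho^5(36-13\rho)-2\rho^7\leq11\rho^2,
\]
so the reciprocal of that probability is at most $1+11\rho^2/(1-4\rho)^2=K(n,e)$.
\end{proof}

Since $K(n+1,e)\leq K(n,e)$, Propositions \ref{reduction} and \ref{P} give our main theorem.

\begin{theorem}
\label{main}
For all $1\leq e<n/4$ and all $d\geq1$,
\[
A(n,d,e)\leq A'(n,d,e)\leq
\begin{cases}
K(n,e)\,A(n,d,e),&\text{if $d$ is even}\\[2pt]
\frac{n+1}{n+1-e}\,K(n,e)\,A(n,d,e),&\text{if $d$ is odd.}
\end{cases}
\]
\end{theorem}

Together with Proposition \ref{lower} for $d=1$ and $d=2$, this answers the question of the introduction for radii bounded away from $n/4$ from below.

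\begin{corollary}
Fix $\varepsilon>0$. For $2\leq e\leq(1/4-\varepsilon)n$,
\[
\max_{d\ \mathrm{even}}R(n,d,e)=1+\Theta\!\left(\frac{e^2}{n^2}\right),\qquad
\max_{d\ \mathrm{odd}}R(n,d,e)=1+\frac en+O\!\left(\frac{e^2}{n^2}\right),
\]
where the implied constants depend only on $\varepsilon$.
\end{corollary}

When the lists are short, integrality turns the bound into an equality.

\begin{corollary}
Let $d$ be even and $e<n/4$. If $A(n,d,e)<(n-4e)^2/(11e^2)$, then $A'(n,d,e)=A(n,d,e)$. In particular, this equality holds whenever $d$ is even, $n\geq30e$ and $d\geq2e-e^2/n$.
\end{corollary}

\begin{proof}
Under the first hypothesis, Theorem \ref{main} gives $A'(n,d,e)<A(n,d,e)+1$. For the second statement, both functions equal one if $d>2e$, so assume $d\leq2e$. The denominator in (\ref{J2}) is at least $e^2/2$, whence $A(n,d,e)\leq2n/e$. It remains to note that $(n-4e)^2-22en=n(n-30e)+16e^2>0$.
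\end{proof}

MacWilliams and Sloane \cite{MS} asked whether $A(n,d,w)$ is nondecreasing in $w$ for $w\leq n/2$. It is not, as \"Osterg{\aa}rd \cite{Ostergard} showed that $A(15,6,7)<A(15,6,6)$. The argument of \cite{Bachoc} gives monotonicity up to a factor $(n+1)^2$. Below $n/4$, we obtain a factor that depends only on $e/n$.

\begin{corollary}
If $w\leq e<n/4$, then $A(n,d,w)\leq K(n,e)\,A(n,d,e)$ for all $d$.
\end{corollary}

\begin{proof}
We may assume that $d$ is even. Then $A(n,d,w)\leq A'(n,d,e)$, and Theorem \ref{main} applies.
\end{proof}

\section{Bounding the Ratio over Larger Alphabets}
\label{larger}

Define $A'_q(n,d,e)$ and $A_q(n,d,e)$ in the same way for codes over $\mathbb Z_q$, where the weight of a word is its number of nonzero symbols. The method of the previous section applies with single coordinates in place of pairs.

\begin{theorem}
Let $q\geq2$ and $\theta=\frac{qe}{(q-1)n}$. If $\theta<1/2$, then for all $d\geq1$,
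\[
A'_q(n,d,e)\leq\frac{1-\theta}{(1-2\theta)^2}\,A_q(n,d,e).
\]
\end{theorem}

\begin{proof}
In this proof, $\vu^{(s)}$ is obtained by adding $1$ to each of the first $s$ symbols of $\vu$. Define $b(0)=0$, $b(-1)=2$, and $b(a)=1$ for all other $a\in\mathbb Z_q$. Then
\[
\wt(\vu^{(s)})=\wt(\vu)+\sum_{i=1}^s(1-b(\vu_i)).
\]
Let $\wt(\vu)=w\leq e$. The weight changes by at most one at each step, and $\wt(\vu^{(n)})\geq n-w\geq e$. So there is a least $\tau\geq0$ with $\wt(\vu^{(\tau)})=e$. Retain $\vu$, and send it to $\vu^{(\tau)}$, if
\begin{enumerate}[(Q1)]
\item $b(\vu_{\tau-L+1})+\cdots+b(\vu_\tau)<L/2$ for $1\leq L\leq\tau$, and
\item $b(-\vu_{\tau+1})+\cdots+b(-\vu_{\tau+L})<L/2$ for $1\leq L\leq n-\tau$.
\end{enumerate}

Adding $1$ to $\vu_i$ but not to $\vv_i$ changes $\Delta(\vu,\vv)$ by at least $1-b(\vu_i)-b(-\vv_i)$. Indeed, this expression is positive only when $\vu_i=\vv_i=0$, in which case the distance rises by one. The distance falls only when $\vv_i=\vu_i+1$, in which case $b(\vu_i)+b(-\vv_i)\geq2$. As in Lemma \ref{pivot}, (Q1) and (Q2) now imply that no distance between retained words decreases.

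Before applying this map, we permute the coordinates, and the nonzero symbols in each coordinate, uniformly at random. It then suffices to show that a uniformly random word $\vu$ of weight $w$ is retained with probability at least $(1-2\theta)^2/(1-\theta)$.

Put $m=e-w$. Suppose that $s\leq\tau$ and that $j$ of the first $s$ symbols are nonzero. Then $e\geq\wt(\vu^{(s)})\geq w+s-2j$, so $s\leq m+2j<n$. Inequality (\ref{density}) requires only $2e<n$, and shows that a fraction at most $e/n$ of the remaining symbols are nonzero. The mean of $b$ over the nonzero symbols is $q/(q-1)$. Hence
\begin{equation}
\label{mean}
\E[\,b(\pm\vu_i)\mid\vu_1,\ldots,\vu_s\,]\leq\theta\quad\text{for $i>s$, on the event $s\leq\tau$.}
\end{equation}
Given $\vu_1,\ldots,\vu_\tau$, the remaining symbols are exchangeable. By (\ref{mean}) and Theorem \ref{ballot}, applied to the variables $2b(-\vu_i)$, condition (Q2) has conditional probability at least $1-2\theta$.

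If $m=0$, then (Q1) is vacuous, so let $m\geq1$. Put $Y=\sum_{i\leq\tau}b(\vu_i)=\tau-m$. By (\ref{mean}), $\E Y\leq\theta\,\E\tau=\theta(m+\E Y)$, so $\E Y\leq m\theta/(1-\theta)$.

Now fix $s\geq m$ and condition on $\sum_{i\leq s}b(\vu_i)=s-m$. We have $\tau=s$ precisely when the last $L$ terms of this sum add up to less than $L$, for every $L\in[s]$. By Theorem \ref{ballot}, this has probability $m/s$. The stronger requirement that they add up to less than $L/2$ has probability $(2m-s)_+/s$. Therefore
\[
\Pr[\text{(Q1)}]=\E\,\frac{(2m-\tau)_+}{m}\geq1-\frac{\E Y}{m}\geq\frac{1-2\theta}{1-\theta}.
\]
Since (Q1) depends only on $\vu_1,\ldots,\vu_\tau$, the two bounds multiply.
\end{proof}

\section{Bounding $P(n,e)$ for $n/3<e<n/2$}
\label{barrier}

We return to binary codes. Proposition \ref{P} shows that $P(n,\lfloor\rho n\rfloor)$ stays bounded away from zero for fixed $\rho<1/4$. Here we show that this fails for $\rho>1/3$, for flattenings of any kind.

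The obstruction is that the three distances among any three words add up to at most $2n$, with equality when no coordinate is constant on the three words. A flattening must preserve the distances in such a triple exactly. Fourier analysis of such triples is familiar from Kalai's proof of Arrow's theorem \cite{Kalai}.

\begin{theorem}
\label{rigid}
For every fixed $\rho$ with $1/3<\rho<1/2$, we have $P(n,\lfloor\rho n\rfloor)\to0$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Put $e=\lfloor\rho n\rfloor$, and suppose that $P(n,e)\geq c>0$ for infinitely many $n$. Fix an integer $k\geq2/c$ and distinct numbers $\omega_1,\ldots,\omega_k\in(1/3,\rho)$. Choose integers $w_a\equiv e\bmod2$ with $|w_a-\omega_an|\leq1$, so that $w_a\leq e$ for large $n$.

By averaging, there is a flattening $\varphi$ for which the fractions of retained words of weights $w_1,\ldots,w_k$ add up to at least two. At least two of these fractions are then at least $1/k$. After passing to a subsequence and relabeling, we may assume that they belong to $w_1$ and $w_2$. For $a\in\{1,2\}$, let $D_a$ be the set of retained words of weight $w_a$.

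\medskip\noindent
{\em Extending the flattening.}
Let $\mu_a$ be the distribution on $\bbF_2^n$ whose symbols are independent and equal to one with probability $\omega_a$. The words of weight $w_a$ have measure of order $n^{-1/2}$, so $\mu_a(D_a)\geq1/n$ for large $n$.

Let $g(\vu)$ be the distance from $\vu$ to $D_a$. Changing one symbol changes $g$ by at most one, so McDiarmid's inequality \cite{McDiarmid} gives $\mu_a(g\leq\E g-x)\leq\exp(-2x^2/n)$ for $x\geq0$. Taking $x=\E g$, we get $\E g\leq\sqrt{n\ln n}$.

Define $F_a(\vu)$ to be the image under $\varphi$ of a point of $D_a$ nearest to $\vu$. For $a,b\in\{1,2\}$, and any joint distribution of $\vu\sim\mu_a$ and $\vv\sim\mu_b$, the triangle inequality gives
\begin{equation}
\label{almost}
\E\,\Delta(F_a(\vu),F_b(\vv))\geq\E\,\Delta(\vu,\vv)-o(n).
\end{equation}

\medskip\noindent
{\em Forcing equality.}
Fix $a,b\in\{1,2\}$, possibly equal. Put $(\alpha_1,\alpha_2,\alpha_3)=(\omega_a,\omega_b,\omega_1)$ and $\beta=\alpha_1+\alpha_2+\alpha_3-1$. Since each $\alpha_i$ lies in $(1/3,1/2)$, we have $0<\beta<\alpha_i$.

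Choose positive $y_1,y_2,y_3$ with sum $\beta$. Give probability $y_i$ to the binary triple whose only zero is in position $i$, and probability $\alpha_i-\beta+y_i$ to the triple whose only one is in position $i$. This is a distribution on the six nonconstant triples, with marginals $\alpha_1,\alpha_2,\alpha_3$. Its first two entries are both one with probability $y_3$. As $y_3$ varies, their correlation coefficient $\gamma$ ranges over a nonempty open interval $I\subseteq(-1,1)$.

Draw the triples $(\vu_i,\vv_i,\vx_i)$, $i\in[n]$, independently from this distribution. The distances among $\vu,\vv,\vx$ add up to $2n$, and those among $F_a(\vu),F_b(\vv),F_1(\vx)$ add up to at most $2n$. Applying (\ref{almost}) to all three pairs yields
\begin{equation}
\label{equal}
\E\,\Delta(F_a(\vu),F_b(\vv))=\E\,\Delta(\vu,\vv)+o(n)\quad\text{for every $\gamma\in I$.}
\end{equation}

\medskip\noindent
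{\em Comparing the means.}
Let $\chi(\vu)\in\mathbb R^n$ have entries $(-1)^{\vu_i}$, so that $\langle\chi(\vu),\chi(\vv)\rangle=n-2\Delta(\vu,\vv)$. Put $\sigma_a=\sqrt{\omega_a(1-\omega_a)}$ and $\lambda_a=1-2\omega_a$. The functions $\psi^a_S(\vu)=\prod_{i\in S}(\vu_i-\omega_a)/\sigma_a$, for $S\subseteq[n]$, form an orthonormal basis with respect to $\mu_a$. Write
\[
\chi(F_a(\vu))=\sum_Sf^a_S\,\psi^a_S(\vu),\quad\text{where $f^a_S\in\mathbb R^n$ and $\sum_S\|f^a_S\|^2=n$.}
\]
The expectation of $\psi^a_S(\vu)\psi^b_{S'}(\vv)$ is $\gamma^{|S|}$ if $S=S'$, and zero otherwise. So (\ref{equal}) says that
\[
Q_n(\gamma):=\frac1n\sum_S\gamma^{|S|}\langle f^a_S,f^b_S\rangle\longrightarrow\lambda_a\lambda_b+4\sigma_a\sigma_b\gamma\quad\text{for every $\gamma\in I$.}
\]
By the Cauchy--Schwarz inequality, the polynomials $Q_n$ are bounded by one on the complex unit disc. Vitali's convergence theorem and the identity theorem then extend the convergence from $I$ to the open disc. At $\gamma=0$, this gives
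\[
\langle f^a_\emptyset,f^b_\emptyset\rangle=(\lambda_a\lambda_b+o(1))\,n\quad\text{for all $a,b\in\{1,2\}$.}
\]
Consequently, the vector $f=\lambda_2f^1_\emptyset-\lambda_1f^2_\emptyset$ satisfies $\|f\|^2=o(n)$.

On the other hand, $F_a(\vu)$ always has weight $e$, so the entries of $f^a_\emptyset=\E\,\chi(F_a(\vu))$ add up to $n-2e$. The entries of $f$ then add up to $(\lambda_2-\lambda_1)(n-2e)$, which forces
\[
\|f\|^2\geq(\lambda_2-\lambda_1)^2(n-2e)^2/n.
\]
Since $\lambda_1\neq\lambda_2$ and $\rho<1/2$, this is a contradiction.
\end{proof}

\section{Conclusion}

We have compared the worst-case list size $A'(n,d,e)$ with $A(n,d,e)$ without knowing either of them. For $e\leq(1/4-\varepsilon)n$, the two agree up to a factor $1+O(e^2/n^2)$ for every even $d$, and up to a factor $1+e/n+O(e^2/n^2)$ for every odd $d$. In this range, any upper bound on constant-weight codes is therefore also a bound on list size, at the cost of these factors.

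We have not determined whether $R(n,d,e)$ is bounded when $e/n$ is a constant in $[1/4,1/2)$. Theorem \ref{rigid} concerns flattenings only, and gives no lower bound on $R(n,d,e)$. It shows that above $1/3$ a constant bound cannot come from Proposition \ref{reduction}(i). Whether $P(n,\lfloor\rho n\rfloor)$ tends to zero for $1/4\leq\rho\leq1/3$ also remains open.

\end{document}
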